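\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[algoruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bD}{\mathbb{D}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\divR}{\mathsf{R}}
\newcommand{\Ex}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{P}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Privacy Amplification by Reversibility:\\ Langevin Dynamics and MCMC Are Private at All Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

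\begin{document}
\maketitle

\begin{abstract}
The privacy loss of a noisy iterative algorithm can stop growing when only its last iterate is released. Existing proofs of this effect need the iteration to contract or to mix, which for non-convex losses can take exponential time. We show that reversibility is enough. If two consecutive states of a stationary lazy reversible Markov chain are $\varepsilon$-differentially private, then from any $e^H$-warm start its state at \emph{every} time has R\'enyi privacy loss $O(\alpha\varepsilon^2(1+H))$. In particular, Langevin diffusion at inverse temperature $\beta\ge1$ on the average of $n$ bounded non-convex losses, started from the prior, has R\'enyi privacy loss $O(\alpha\beta^3/n^2)$. This bound does not depend on the running time, the dimension, the smoothness or the mixing time. It also holds for Metropolis--Hastings implementations of the exponential mechanism, whether or not they have converged. We prove that the power $\beta^3$ is optimal, and that the conclusion fails for Noisy Gradient Descent with a fixed step size and no Metropolis correction.
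\end{abstract}

\section{Introduction}\label{sec:intro}

The usual way to certify that an iterative algorithm is differentially private (DP) \citep{dwork} is to add up the privacy costs of its steps. The sum diverges with the running time, since it pays for releasing the whole trajectory. \citet{feldman} showed that hiding the intermediate states of a contractive noisy iteration gives better guarantees. \citet{balle} then asked in general when a Markov operator amplifies privacy. They gave answers through uniform mixing, couplings and diffusion semigroups, each of which measures how fast a Markov process forgets its past.

For convex losses this program has been very successful: the privacy loss of the last iterate stays bounded for all time, by a quantity polynomial in the parameters of the problem \citep{chourasia,altschuler,ganesh,bok}. For non-convex losses it meets an obstacle, because a process at inverse temperature $\beta$ can need time $e^{\Omega(\beta)}$ to forget which well it fell into. Bounds that are uniform in time are known here too \citep{asoodeh,unlearning,chienli,bertazzi}, and the underlying contraction and curvature tools continue to be refined \citep{doeblin,chang}. But to our knowledge each such bound either assumes structure that makes the process forget quickly, or contains an exponentially large constant, or does not tend to zero with the number of records. The same obstacle affects the exponential mechanism \citep{mcsherry} when it is implemented by Markov chain Monte Carlo (MCMC). Its target distribution is private, but transferring that guarantee to the sampler has required a convergence bound or an exact sampling procedure \citep{wang,minami,seeman}.

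In this paper we prove that forgetting is not needed. A \emph{reversible} process remains private for all time, however slowly it mixes. The reason is that such a process has no net flow of probability in equilibrium. Small changes to its transition rates matter only while its law is still moving, and that movement consumes relative entropy, of which there is a finite supply.

Section~\ref{sec:rev} states this principle for Markov chains on arbitrary spaces. Its privacy hypothesis concerns a single step in equilibrium and can be read off the definition of a standard sampler. We apply it to Metropolis--Hastings chains, Gibbs samplers and Noisy Gradient Descent with a Metropolis correction.

Section~\ref{sec:langevin} turns to Langevin diffusion on a loss with values in $[0,1]$. Started from the prior, its state at any time is $(\varepsilon',\delta)$-DP with
\[
\varepsilon' = O\Big(\frac{\beta}{n}\sqrt{\big(\beta+\log(e/\delta)\big)\log(e/\delta)}\Big),
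\]
whenever this expression is below a small constant. Thus a polynomial number of records, of order $\beta^{3/2}$, protects the last iterate forever. We show that the exponent $3/2$ is exact, although order $\beta$ records suffice in equilibrium. We also show that the slight irreversibility of the unadjusted discretization can destroy the guarantee.

The proof conditions the chain on an output event and bounds the entropy cost of this conditioning twice, forwards and backwards in time. Such two-sided entropy computations go back to \citet{follmer}. \citet{saglam} used conditioned reversible walks to compare transition probabilities at different times, and our Lemma~\ref{lem:time} is a relative of his inequalities. Our Lemma~\ref{lem:energy} is similar in spirit to the localization of electrical flows of \citet{schild}. Classical $L^2$ perturbation theory \citep{kato} also gives stability uniformly in time, but it loses the $L^2$ norm of the initial density, which here can be exponential in $\beta$. The point of our argument is to lose only the square root of its logarithm, and to control events of small probability.

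\section{Background}\label{sec:background}

We collect the notation used below. Unspecified constants, including those in $O(\cdot)$, are universal unless we say otherwise.

\paragraph{Probability.}
The set of probability distributions on a measurable space $\bX$ is $\cP(\bX)$. For measures, $\mu\le c\nu$ means $\mu(E)\le c\nu(E)$ for every event $E$. The indicator of $E$ is $\one_E$.

\paragraph{Markov Operators.}
A Markov operator $K$ assigns a distribution $K(x,\cdot)$ on $\bX$ to each $x\in\bX$, measurably. It maps a distribution $\mu$ to $\mu K=\int K(x,\cdot)\mu(dx)$, and a bounded function $f$ to $Kf(x)=\int f(y)K(x,dy)$. The \emph{flow} of $K$ under $\pi\in\cP(\bX)$ is the distribution
\[
Q(dx,dy)=\pi(dx)K(x,dy)
\]
on $\bX\times\bX$. We call $K$ \emph{reversible} for $\pi$ if $Q$ is symmetric. In that case $\pi K=\pi$, and $K$ is self-adjoint for $\ip{f}{g}_\pi=\int fg\,d\pi$. We call $K$ \emph{lazy} if $K=(I+K')/2$ for a Markov operator $K'$. Replacing $K'$ by its lazy version only slows the chain by a factor of two.

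\paragraph{Divergences.}
We use the total variation distance $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$, the relative entropy $\KL(\mu\|\nu)$, and the R\'enyi divergence $\divR_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\int(d\mu/d\nu)^\alpha d\nu$ of order $\alpha>1$.

\paragraph{Differential Privacy.}
Datasets $D,D'\in\bD^n$ are neighbors, written $D\simeq D'$, if they differ in one record. A mechanism $M:\bD^n\to\cP(\bX)$ is $(\varepsilon,\delta)$-DP if $M(D)(E)\le e^\varepsilon M(D')(E)+\delta$ for all $D\simeq D'$ and all events $E$. It is $(\alpha,\epsilon)$-RDP \citep{mironov} if $\divR_\alpha(M(D)\|M(D'))\le\epsilon$ for all $D\simeq D'$.

\paragraph{Gibbs Distributions.}
Given a loss $\ell:\bX\times\bD\to[0,1]$, a prior $\omega\in\cP(\bX)$ and an inverse temperature $\beta>0$, we write, for $D=(z_1,\ldots,z_n)$,
\begin{equation}\label{eq:gibbs}
F_D(x)=\frac1n\sum_{i=1}^n\ell(x,z_i),\qquad \pi_D(dx)\propto e^{-\beta F_D(x)}\omega(dx).
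\end{equation}
These distributions satisfy $\omega\le e^\beta\pi_D$, and $\pi_D\le e^{2\beta/n}\pi_{D'}$ for $D\simeq D'$.

\section{Amplification From Reversibility}\label{sec:rev}

We consider chains that consult the dataset at every step, under the following conditions.

\begin{definition}\label{def:stable}
For each $D\in\bD^n$ let $K_D$ be a lazy Markov operator, reversible for a distribution $\pi_D$, with flow $Q_D$. We say that:
\begin{enumerate}
\item[(1)] the family $(K_D)$ is \emph{$\varepsilon$-stable} if $Q_D\le e^\varepsilon Q_{D'}$ for all $D\simeq D'$;
\item[(2)] a data-independent distribution $\mu$ is \emph{$e^H$-warm} if $\mu\le e^H\pi_D$ for all $D$.
\end{enumerate}
\end{definition}

Stability says that two consecutive states of the stationary chain are $(\varepsilon,0)$-DP. It places no restriction on mixing, and the chain need not even be irreducible. For the Gibbs distributions \eqref{eq:gibbs}, any $\mu\le e^{H_0}\omega$ is $e^{\beta+H_0}$-warm, so the prior itself has $H=\beta$ in every dimension.

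\begin{theorem}\label{thm:main}
Let $(K_D)$ be $\varepsilon$-stable with $0<\varepsilon\le1/22$, and let $\mu$ be $e^H$-warm. For every integer $t\ge0$, the mechanism $M_t(D)=\mu K_D^t$ satisfies:
\begin{enumerate}
\item[(1)] $(0,23\varepsilon\sqrt{1+H})$-DP;
\item[(2)] $(\gamma^2+2\gamma\sqrt\tau,\delta)$-DP for every $\delta\in(0,1)$, where $\tau=\log(e/\delta)$ and $\gamma=15\varepsilon(\sqrt H+\sqrt\tau)$;
\item[(3)] $(\alpha,C\alpha\varepsilon^2(1+H))$-RDP for $2\le\alpha\le1/(100\varepsilon)$, where $C$ is a universal constant.
\end{enumerate}
\end{theorem}

Proofs are in the appendices. We have not optimized constants, and the proof gives $C=10^5$. Composition would bound the R\'enyi loss by $O(\alpha\varepsilon^2t)$, so the theorem says that a run of any length costs no more than $O(1+H)$ steps do. The bounds extend to random stopping times independent of the data and the trajectory, and hence to the continuous-time chains $e^{t(K_D-I)}$.

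Symmetry of the flow is essential. Consider a lazy walk on a cycle of $\lceil\varepsilon^{-2}\rceil$ points, started from a fixed point. Let it be unbiased on one dataset and have a clockwise bias of order $\varepsilon$ on a neighbor. The two flows are within a factor $e^\varepsilon$, and $H=O(\log(1/\varepsilon))$. Yet for small $\varepsilon$, the position after a large multiple of $\varepsilon^{-2}$ steps identifies the dataset.

The standard samplers for \eqref{eq:gibbs} are stable, as the next examples show.

\begin{example}[Metropolis--Hastings]\label{ex:mh}
Suppose $\pi_D$ has a positive density $p_D$, and proposals are drawn from a density $q_D(x,\cdot)$, both with respect to a fixed base measure. Let $A\subseteq\bX\times\bX$ be a symmetric, data-independent set of allowed moves. A move from $x$ to $y$ is accepted with probability
\begin{equation}\label{eq:accept}
\frac12\,\one_A(x,y)\min\Big\{1,\frac{p_D(y)q_D(y,x)}{p_D(x)q_D(x,y)}\Big\}.
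\end{equation}

\begin{lemma}\label{lem:mh}
If $q_D\le e^{\varepsilon_q}q_{D'}$ on $A$ for all $D\simeq D'$, with $\varepsilon_q\ge0$, then these chains form a $(6\beta/n+3\varepsilon_q)$-stable family.
\end{lemma}

For a data-independent proposal we take $A=\bX\times\bX$ and $\varepsilon_q=0$. So the lazy Metropolis implementation of the exponential mechanism, started from the prior, has R\'enyi loss $O(\alpha\beta^2(1+\beta)/n^2)$ after any number of steps. Stopping before convergence can harm its accuracy, but this privacy guarantee still holds.
\end{example}

\begin{example}[Gibbs Samplers]
Let one step pass the current state through a data-independent channel to obtain $w$, and then resample the state from $\pi_D$ conditionally on $w$. Erasing a random coordinate gives Glauber dynamics, and adding Gaussian noise gives the proximal sampler. Put $\rho=d\pi_D/d\pi_{D'}\in[e^{-2\beta/n},e^{2\beta/n}]$. The stationary triple $(x,w,y)$ has likelihood ratio $\rho(x)\rho(y)/\Ex_{D'}[\rho\mid w]\le e^{6\beta/n}$. Hence the lazy versions of these samplers are $(6\beta/n)$-stable.
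\end{example}

\subsection{Amplification by Iteration in Adjusted Noisy Gradient Descent}

Let $\bX=\R^d$ and $\omega(dx)\propto e^{-V(x)}dx$ for a differentiable regularizer $V$, and put $U_D=V+\beta F_D$. Algorithm~\ref{alg:mala} takes a noisy gradient step and then applies the test \eqref{eq:accept}. It is the Metropolis-adjusted Langevin algorithm \citep{roberts}, made lazy and with unusually long moves rejected. Its set of allowed moves is
\[
A=\{(x,y):\ \norm{y-x+\eta\nabla V(x)}\le r\ \text{ and }\ \norm{x-y+\eta\nabla V(y)}\le r\}.
\]

\begin{algorithm}[ht]\DontPrintSemicolon
\caption{Adjusted Noisy Gradient Descent}\label{alg:mala}
\KwIn{Dataset $D$, step size $\eta$, radius $r$, number of steps $t$, initial distribution $\mu$}
Draw $x\sim\mu$\;
\For{$s=1,\ldots,t$}{
Draw $y\sim q_D(x,\cdot)=\cN(x-\eta\nabla U_D(x),2\eta I)$\;
Set $x\leftarrow y$ with probability \eqref{eq:accept}\;
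}
\KwRet{$x$}
\end{algorithm}

\begin{corollary}\label{cor:mala}
Let each $\ell(\cdot,z)$ be differentiable and $L$-Lipschitz with values in $[0,1]$. Suppose $r\le1/L$, $\eta\le1/(\beta L^2)$, $n\ge264\beta$ and $\mu\le e^{H_0}\omega$. For every $t$, Algorithm~\ref{alg:mala} satisfies the guarantees of Theorem~\ref{thm:main} with $\varepsilon=12\beta/n$ and $H=\beta+H_0$.
\end{corollary}

The step size does not depend on $t$, the domain is unbounded, and the gradient step may be expansive.

\section{Langevin Mechanisms}\label{sec:langevin}

In the diffusion mechanisms of \citet{balle}, the data set the starting point of a fixed symmetric diffusion. We now let the data determine the diffusion itself. Let $\bX$ be $\R^d$ or a flat torus, let $\omega(dx)\propto e^{-V(x)}dx$ be a probability distribution, and again put $U_D=V+\beta F_D$. The \emph{Langevin mechanism} $M_t(D)$ releases $X_t$, where
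\begin{equation}\label{eq:sde}
dX_t=-\nabla U_D(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim\mu.
\end{equation}
For quadratic $V$ this is an Ornstein--Uhlenbeck process with an added drift from the loss. To make \eqref{eq:sde} well posed we assume that $V$ and each $\ell(\cdot,z)$ have Lipschitz gradients. Their Lipschitz constants play no role in the bound.

\begin{theorem}\label{thm:langevin}
Let $\ell$ take values in $[0,1]$, and suppose $n\ge132\beta$ and $\mu\le e^{H_0}\omega$. For every real $t\ge0$, the Langevin mechanism satisfies the guarantees of Theorem~\ref{thm:main} with $\varepsilon=6\beta/n$ and $H=\beta+H_0$. In particular, for $2\le\alpha\le n/(600\beta)$,
\[
\sup_{t\ge0}\ \sup_{D\simeq D'}\ \divR_\alpha\big(M_t(D)\,\|\,M_t(D')\big)=O\Big(\frac{\alpha\beta^2(1+\beta+H_0)}{n^2}\Big).
\]
\end{theorem}

For $L$-Lipschitz losses, composition gives $\alpha\beta^2L^2t/n^2$. Arguments through a log-Sobolev inequality \citep{chourasia,unlearning} replace $t$ by a log-Sobolev constant, which for a double-well loss is $e^{\Omega(\beta)}$. Theorem~\ref{thm:langevin} replaces $L^2t$ by $O(1+\beta+H_0)$ for every bounded loss.

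The theorem also bears on generalization. By the usual argument of exchanging one record for a fresh one, a $(0,\delta)$-DP algorithm has expected generalization gap at most $\delta$ for losses in $[0,1]$. So for $\mu=\omega$ and $\beta\ge1$, the gap of $X_t$ is $O(\beta^{3/2}/n)$ at all times. Earlier time-uniform bounds for bounded losses were $e^{O(\beta)}/n$ \citep{li} and $O(\sqrt{\beta/n})$ \citep{harel}. The latter also uses the entropy supply in place of mixing. It does not give privacy, and our bound improves on it when $\beta\ll\sqrt n$.

\subsection{The Optimal Dependence on the Temperature}

The Gibbs distribution has privacy loss $O(\beta/n)$, so one might suspect that the extra factor $\sqrt\beta$ comes from the proof. It does not: the diffusion can be that much less private on its way to equilibrium.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large integers $\beta$ and all $n\ge\beta^{3/2}$. On a circle with $V=0$, there are a loss with values in $[0,1]$ and first two derivatives $O(1)$, an initial distribution with $H_0=\log\beta$, and datasets $D\simeq D'$ such that, at time $t=\beta/8$,
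\[
\TV(M_t(D),M_t(D'))\ge c\,\beta^{3/2}/n.
\]
\end{theorem}

This matches the total variation bound of Theorem~\ref{thm:langevin} up to a constant. By Pinsker's inequality it matches the R\'enyi bound at constant order as well. It follows that the factor $\sqrt{1+H}$ in Theorem~\ref{thm:main} is optimal. In the example the process drifts across order $\beta$ small barriers, and one record changes the height of all of them.

\subsection{Unadjusted Noisy Gradient Descent}

Without the Metropolis test we obtain the iteration
\begin{equation}\label{eq:ula}
x_{s+1}=x_s-\eta\nabla U_D(x_s)+\sqrt{2\eta}\,Z_s,\qquad Z_s\sim\cN(0,I).
\end{equation}
It converges to \eqref{eq:sde} as $\eta\to0$ with $\eta s$ fixed, but in general it is not reversible. At a fixed step size the discrepancy accumulates, and no bound like Theorem~\ref{thm:langevin} can hold.

\begin{theorem}\label{thm:ula}
Let $\beta=1$, let $\eta\in(0,1]$, and let $n$ exceed a universal constant. On a circle with $V=0$, there are a $1$-Lipschitz, $1$-smooth loss with values in $[0,1]$, an initial distribution with $H_0=O(\log(n/\eta))$, and datasets $D\simeq D'$ with the following property. For some $T=O((n/\eta)^6)$, the laws of $x_T$ in \eqref{eq:ula} under $D$ and $D'$ are at total variation distance at least $0.9$.
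\end{theorem}

On the same instance, Theorem~\ref{thm:langevin} keeps the two diffusions within total variation distance $O(\sqrt{\log(n/\eta)}/n)$ forever.

\section{Conclusion}

Hiding the trajectory of a reversible process bounds its privacy loss for all time, with no need for convexity or mixing. For Langevin diffusion on bounded losses this gives a sharp polynomial bound, and for MCMC it separates privacy from the question of convergence. Our discrete-time results use the full dataset in each acceptance test. It would be valuable to find stable reversible chains that use minibatches, and to bring the constants down to a practical size. We also do not know whether a cooling schedule can remove the factor $\sqrt\beta$ that is unavoidable at a fixed temperature.

\appendix

\section{Proofs for Section~\ref{sec:rev} (Amplification From Reversibility)}

The first two lemmas concern a single chain. The third compares two chains, and Theorem~\ref{thm:main} follows by integrating it.

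Fix $H\ge0$ and a lazy operator $K$, reversible for $\pi$, with flow $Q$. Define $\Psi(0)=0$ and
\[
\Psi(p)=p\sqrt{u(u+H)},\qquad u=1+\log(1/p),\qquad 0<p\le1.
\]
This function is nondecreasing in $p$, because $\frac{d}{du}\log\Psi=-1+\frac1{2u}+\frac1{2(u+H)}\le0$ for $u\ge1$. Also $p\le\Psi(p)\le\sqrt{1+H}$. Call a pair of functions $(h,g)$ \emph{admissible} if
\[
0\le h\le e^H,\qquad \int h\,d\pi\le1,\qquad 0\le g\le1.
\]
For a function $f$ on $\bX$, write $\Delta f(x,y)=f(y)-f(x)$.

\begin{lemma}\label{lem:energy}
Let $(h,g)$ be admissible and $t\ge1$. Put $h_s=K^sh$, $g_s=K^{t-s}g$ and $p=\ip{h}{K^tg}_\pi$. Then
\[
\frac12\sum_{s=0}^{t-1}\int|\Delta h_s|\,|\Delta g_{s+1}|\,dQ\le4\Psi(p).
\]
\end{lemma}

\begin{proof}
Self-adjointness gives $\ip{h_s}{g_s}_\pi=p$ for all $s$. Let $\theta(v)=v\log v$, with $\theta(0)=0$, and define
\begin{align*}
A_s&=\ip{h_s}{K\theta(g_{s+1})-\theta(Kg_{s+1})}_\pi=\ip{h_{s+1}}{\theta(g_{s+1})}_\pi-\ip{h_s}{\theta(g_s)}_\pi,\\
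B_s&=\ip{g_{s+1}}{K\theta(h_s)-\theta(Kh_s)}_\pi=\ip{g_s}{\theta(h_s)}_\pi-\ip{g_{s+1}}{\theta(h_{s+1})}_\pi.
\end{align*}
Both are nonnegative by Jensen's inequality, and both sums over $s$ telescope. Suppose $p>0$. We use $\theta(g)\le0$, $\theta(h)\le Hh$, and the tangent bound $\theta(v)\ge v\log p+v-p$. Since $\int h\,d\pi\le1$ and $\int g\,d\pi\le1$, these give
\begin{align}
\sum_sA_s&=\ip{h_t}{\theta(g)}_\pi-\ip{h}{\theta(g_0)}_\pi\le p\log(1/p),\label{eq:A}\\
\sum_sB_s&=\ip{g_0}{\theta(h)}_\pi-\ip{g}{\theta(h_t)}_\pi\le pH+p\log(1/p).\label{eq:B}
\end{align}
If $p=0$, then $hg_0=0$ almost everywhere, and the equality in \eqref{eq:A} shows that every $A_s$ vanishes.

Next we bound $A_s$ and $B_s$ from below. The inequality $\log w\ge1-1/w$, applied to $w=\sqrt{v/m}$, gives $v\log(v/m)-v+m\ge(\sqrt v-\sqrt m)^2$. Let $f\ge0$ be bounded. Taking $v=f(y)$ and $m=Kf(x)$, and integrating against $K(x,dy)$, we obtain
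\[
K\theta(f)(x)-\theta(Kf(x))\ \ge\ \mathrm{Var}_{K(x,\cdot)}(\sqrt f)\ \ge\ \frac12\int(\Delta\sqrt f)^2(x,y)\,K(x,dy).
\]
(All terms vanish if $m=0$.) The last step uses laziness. The variance is $\frac12\Ex(\sqrt{f(Y)}-\sqrt{f(Y')})^2$ for independent $Y,Y'\sim K(x,\cdot)$, and we keep only the cases in which exactly one of them takes the lazy branch.

Apply this to $f=g_{s+1}$ and to $f=h_s$. By the symmetry of $Q$ and the inequality $a+b\ge\frac12(\sqrt a+\sqrt b)^2$,
\begin{align*}
A_s&\ge\frac18\int\big(\sqrt{h_s(x)}+\sqrt{h_s(y)}\big)^2\,(\Delta\sqrt{g_{s+1}})^2\,dQ,\\
B_s&\ge\frac18\int\big(\sqrt{g_{s+1}(x)}+\sqrt{g_{s+1}(y)}\big)^2\,(\Delta\sqrt{h_s})^2\,dQ.
\end{align*}
The product of these two integrands is $(\Delta h_s)^2(\Delta g_{s+1})^2$. Cauchy--Schwarz therefore gives
\[
\sum_s\int|\Delta h_s|\,|\Delta g_{s+1}|\,dQ\le8\Big(\sum_sA_s\Big)^{1/2}\Big(\sum_sB_s\Big)^{1/2},
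\]
and \eqref{eq:A} and \eqref{eq:B} finish the proof.
\end{proof}

\begin{lemma}\label{lem:time}
Let $(h,g)$ be admissible, $t\ge1$ and $p=\ip{h}{K^tg}_\pi$. Then
\[
\int h\,|K^tg-K^{t-1}g|\,d\pi\le\frac{8\Psi(p)}t
\qquad\text{and}\qquad
\int g\,|K^th-K^{t-1}h|\,d\pi\le\frac{8\Psi(p)}t.
\]
\end{lemma}

\begin{proof}
In the notation of Lemma~\ref{lem:energy}, for each $0\le s<t$ we have
\[
\ip{h}{(K^t-K^{t-1})g}_\pi=\ip{h_s}{(K-I)g_{s+1}}_\pi=-\frac12\int\Delta h_s\,\Delta g_{s+1}\,dQ.
\]
Averaging over $s$ shows that every admissible pair satisfies
\begin{equation}\label{eq:time}
\big|\ip{h}{(K^t-K^{t-1})g}_\pi\big|\le\frac4t\,\Psi\big(\ip{h}{K^tg}_\pi\big).
\end{equation}
Let $S=\{K^tg\ge K^{t-1}g\}$. The pairs $(h\one_S,g)$ and $(h\one_{S^c},g)$ are admissible, and for each of them the argument of $\Psi$ in \eqref{eq:time} is at most $p$. Adding the two inequalities proves the first claim. For the second, split $g$ according to the sign of $K^th-K^{t-1}h$ and use self-adjointness.
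\end{proof}

\paragraph{Interpolating between neighbors.}
Assume the hypotheses of Theorem~\ref{thm:main}, and fix $t\ge1$ and two neighboring datasets. Denote their operators, stationary distributions and flows by $K_i,\pi_i,Q_i$ for $i\in\{0,1\}$. Choose versions of $\rho=d\pi_1/d\pi_0$ and $R=dQ_1/dQ_0$ with values in $[e^{-\varepsilon},e^\varepsilon]$. For $\zeta\in[0,1]$ put
\begin{gather*}
\pi_\zeta=(1-\zeta)\pi_0+\zeta\pi_1,\qquad Q_\zeta=(1-\zeta)Q_0+\zeta Q_1,\\
K_\zeta(x,\cdot)=\frac{(1-\zeta)K_0(x,\cdot)+\zeta\rho(x)K_1(x,\cdot)}{1-\zeta+\zeta\rho(x)},\qquad P_\zeta=\mu K_\zeta^t.
\end{gather*}
Then $K_\zeta$ is lazy, its flow under $\pi_\zeta$ is the symmetric measure $Q_\zeta$, and $\mu\le e^H\pi_\zeta$.

Relative to $\zeta=0$, the law of the trajectory $(x_0,\ldots,x_t)$ has density
\[
\prod_{s<t}\frac{1-\zeta+\zeta R(x_s,x_{s+1})}{1-\zeta+\zeta\rho(x_s)}.
\]
Conditioning on $x_t$ shows that $dP_\zeta/dP_0$ is bounded above and away from zero, and is continuously differentiable in $\zeta$ as an element of $L^\infty(P_0)$. These bounds depend on $t$, and we use them only to justify differentiation. Set
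\[
\kappa=22(e^\varepsilon-1)\le23\varepsilon.
\]

\begin{lemma}\label{lem:derivative}
For every event $E$ and every $\zeta\in[0,1]$, we have $\big|\frac{d}{d\zeta}P_\zeta(E)\big|\le\kappa\,\Psi(P_\zeta(E))$.
\end{lemma}

\begin{proof}
Fix $\zeta$ and drop it from $K,\pi,Q$. Let
\[
\psi=\frac{d(Q_1-Q_0)}{dQ},\qquad\varphi=\frac{d(\pi_1-\pi_0)}{d\pi}.
\]
We have $Q_1-Q_0\le(1-e^{-\varepsilon})Q_1\le(e^\varepsilon-1)Q$, and likewise with the indices exchanged. So $|\psi|\le e^\varepsilon-1$, and taking marginals gives $|\varphi|\le e^\varepsilon-1$. The function $\psi$ is symmetric, and the first marginal of $\psi Q$ is $\varphi\pi$. Differentiating $Q_\zeta(dx,dy)=\pi_\zeta(dx)K_\zeta(x,dy)$ gives
\[
\pi(dx)\,\partial_\zeta K(x,dy)=(\psi(x,y)-\varphi(x))\,Q(dx,dy).
\]

Take the admissible pair $h=d\mu/d\pi$ and $g=\one_E$, with $h_s$ and $g_s$ as in Lemma~\ref{lem:energy}. Then $p=P_\zeta(E)$ and $\mu K^s=h_s\pi$. Since $\mu$ does not depend on $\zeta$, the product rule gives
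\begin{align}
\frac{d}{d\zeta}P_\zeta(E)
&=\sum_{s=0}^{t-1}\int h_s(x)\,(\psi(x,y)-\varphi(x))\,g_{s+1}(y)\,dQ\notag\\
&=\sum_{s=0}^{t-1}\int\psi(x,y)\,h_s(x)\,\Delta g_{s+1}(x,y)\,dQ+\int\varphi\,G\,d\pi,\label{eq:split}
\end{align}
where $G=\sum_{s<t}h_s(g_{s+1}-g_s)$. Here we wrote $g_{s+1}(y)=\Delta g_{s+1}(x,y)+g_{s+1}(x)$ in the term containing $\psi$, and used $Kg_{s+1}=g_s$ in the term containing $\varphi$.

By the symmetry of $\psi Q$, the sum in \eqref{eq:split} equals $-\frac12\sum_s\int\psi\,\Delta h_s\,\Delta g_{s+1}\,dQ$. Lemma~\ref{lem:energy} bounds its absolute value by $4(e^\varepsilon-1)\Psi(p)$.

To bound $G$, we move the time difference to whichever factor has been evolving for longer. With $m=\lfloor t/2\rfloor$, summation by parts over $s\ge m$ gives
\[
G=\sum_{s=0}^{m-1}h_s(g_{s+1}-g_s)+h_tg_t-h_mg_m-\sum_{s=m+1}^{t}(h_s-h_{s-1})g_s.
\]
Apply the first bound of Lemma~\ref{lem:time} to the pair $(h_s,g)$ at time $t-s$, and the second to the pair $(h,g_s)$ at time $s$. These pairs are admissible, and in both cases the number $p$ in that lemma is $\ip{h_s}{g_s}_\pi=P_\zeta(E)$. Hence
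\[
\int|G|\,d\pi\le8\Psi(p)\sum_{s=0}^{m-1}\frac1{t-s}+2p+8\Psi(p)\sum_{s=m+1}^t\frac1s\le18\Psi(p),
\]
because the two sums are at most $m/(t-m+1)\le1$ and $(t-m)/(m+1)\le1$. The two parts of \eqref{eq:split} thus total at most $22(e^\varepsilon-1)\Psi(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $t=0$ is trivial. For $t\ge1$ we use the interpolation above, with the two neighbors in either order.

\emph{Part (1).} Integrate Lemma~\ref{lem:derivative} over $\zeta$ and use $\Psi\le\sqrt{1+H}$.

\emph{Part (2).} There is nothing to prove for events with $P_0(E)\le\delta$. Otherwise put $u(\zeta)=1+\log(1/P_\zeta(E))$, so that $u(0)\le\tau$. Lemma~\ref{lem:derivative} says that $|u'|\le\kappa\sqrt{u(u+H)}$, and so $|(\sqrt u)'|\le\frac\kappa2(\sqrt u+\sqrt H)$. Gr\"onwall's inequality gives
\[
\sqrt{u(1)}\le\sqrt{u(0)}+(e^{\kappa/2}-1)\big(\sqrt{u(0)}+\sqrt H\big)\le\sqrt{u(0)}+\gamma.
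\]
The last step uses $e^{\kappa/2}-1\le15\varepsilon$, which holds at $\varepsilon=0$ and $\varepsilon=1/22$, and in between by convexity. Therefore
\[
\log\frac{P_0(E)}{P_1(E)}=u(1)-u(0)\le\gamma^2+2\gamma\sqrt\tau.
\]

\emph{Part (3).} Let $S=\partial_\zeta\log(dP_\zeta/dP_0)$, viewed as a random variable under $P_\zeta$. It has mean zero, and Lemma~\ref{lem:derivative} says that $|\Ex[S\one_E]|\le\kappa\Psi(P_\zeta(E))$. Take $E=\{S\ge s\}$ with $s>0$. If this event has positive probability, then $s\le\kappa(\sqrt{Hu}+u)$ with $u=1+\log(1/P_\zeta(E))$. So the positive part of $S$ is stochastically dominated by
\[
Y=\kappa\big(\sqrt{H(1+\xi)}+1+\xi\big),
\]
where $\xi$ is exponential with mean one. The same holds for the negative part.

For $|\lambda|\le1/(4\kappa)$ we have
\[
|\lambda|Y\le\lambda^2\kappa^2H+\frac{1+\xi}2,\qquad Y^2\le2\kappa^2(1+H)(1+\xi)^2.
\]
Also $\Ex[(1+\xi)^2e^{(1+\xi)/2}]=26\sqrt e<43$. Put $w=\lambda^2\kappa^2(1+H)$. From $e^x\le1+x+\frac12x^2e^{|x|}$ we get
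\[
\Ex e^{\lambda S}\le1+\lambda^2\Ex[Y^2e^{|\lambda|Y}]\le1+86we^w\le e^{87w}.
\]
That is, $\log\Ex e^{\lambda S}\le v\lambda^2$ for every $\zeta$, where $v=87\kappa^2(1+H)$.

Choose $\lambda>0$ with $e^{1/\lambda}=\alpha/(\alpha-1)$. Then $\lambda\le\alpha\le1/(100\varepsilon)\le1/(4\kappa)$. Let $\nu$ be the distribution proportional to $(dP_1/dP_0)^\alpha P_0$, and put $k(\zeta)=\KL(\nu\|P_\zeta)$. Substituting the density of $\nu$ shows that
\[
\divR_\alpha(P_1\|P_0)=k(0)-\frac{\alpha}{\alpha-1}k(1).
\]
We have $k'=-\int S\,d\nu$. The Donsker--Varadhan inequality $\int f\,d\nu\le\KL(\nu\|P_\zeta)+\log\int e^f dP_\zeta$, with $f=\pm\lambda S$, gives $|k'|\le(k+v\lambda^2)/\lambda$. By Gr\"onwall's inequality, $k(0)+v\lambda^2\le e^{1/\lambda}(k(1)+v\lambda^2)$. Since $\alpha\ge2$, we conclude that
\[
\divR_\alpha(P_1\|P_0)\le\frac{v\lambda^2}{\alpha-1}\le2v\alpha\le10^5\alpha\varepsilon^2(1+H).\qedhere
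\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mh}]
The accepted moves contribute to the flow a symmetric measure $J_D$ with density
\[
\tfrac12\one_A(x,y)\min\{p_D(x)q_D(x,y),\,p_D(y)q_D(y,x)\}.
\]
Its marginal $j_D$ is at most $\pi_D/2$. The rest of the flow is the measure $\pi_D-j_D$ placed on the diagonal. So the chain is reversible, and it is lazy by \eqref{eq:accept}.

Put $a=2\beta/n+\varepsilon_q$. For $D\simeq D'$ we have $e^{-a}J_{D'}\le J_D\le e^aJ_{D'}$. Since $\pi_{D'}+j_{D'}\le3(\pi_{D'}-j_{D'})$, the diagonal parts satisfy
\[
\pi_D-j_D\le e^a\pi_{D'}-e^{-a}j_{D'}\le\big(1+3(e^a-1)\big)(\pi_{D'}-j_{D'})\le e^{3a}(\pi_{D'}-j_{D'}).
\]
Hence $Q_D\le e^{3a}Q_{D'}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mala}]
Let $D\simeq D'$ and $(x,y)\in A$. With all gradients evaluated at $x$,
\begin{align*}
\log\frac{q_D(x,y)}{q_{D'}(x,y)}
&=\frac\beta4\big\langle\nabla F_{D'}-\nabla F_D,\ 2(y-x+\eta\nabla V)+\eta\beta(\nabla F_D+\nabla F_{D'})\big\rangle\\
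&\le\frac\beta4\cdot\frac{2L}n\cdot(2r+2\eta\beta L)\le\frac{2\beta}n.
\end{align*}
By Lemma~\ref{lem:mh} the family is $(12\beta/n)$-stable, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Proofs for Section~\ref{sec:langevin} (Langevin Mechanisms)}

We use the following case of the diffusion approximation theorem \citep[Theorem~11.2.3]{stroock}. Consider Markov chains on $\R^d$ with a common initial distribution, indexed by a time step $a\to0$, whose jump lengths tend to zero uniformly. Suppose the increment from $x$ has mean $a\,b(x)+o(a)$ and second moment matrix $2aI+o(a)$, locally uniformly in $x$, with $b$ Lipschitz. Then the state after $\lfloor t/a\rfloor$ steps converges in law to the solution at time $t$ of $dX=b(X)dt+\sqrt2\,dW$. The application to Metropolis chains is classical \citep{gelfand}.

\begin{proof}[Proof of Theorem~\ref{thm:langevin}]
Run the chain of Example~\ref{ex:mh} with all moves allowed and with proposal $x+\xi$, where $\xi$ is uniform on a centered ball and has covariance $\sigma^2I$. This family is $(6\beta/n)$-stable for every $\sigma$, and $\mu$ is $e^{\beta+H_0}$-warm. So Theorem~\ref{thm:main} applies for every $\sigma$ and every number of steps.

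Fix $D$. Locally uniformly in $x$, the acceptance probability is
\[
\tfrac12\min\{1,e^{U_D(x)-U_D(x+\xi)}\}=\tfrac12-\tfrac12\max\{\ip{\nabla U_D(x)}{\xi},0\}+o(\sigma).
\]
By the symmetry of $\xi$, the increment has mean $-\frac{\sigma^2}4\nabla U_D(x)+o(\sigma^2)$ and second moment matrix $\frac{\sigma^2}2I+o(\sigma^2)$. Taking $a=\sigma^2/4$, the law after $\lfloor t/a\rfloor$ steps converges weakly to $M_t(D)$. On a torus we apply this to the periodic lift.

The guarantees pass to the limit. The $(\varepsilon,\delta)$-DP inequality holds for events if and only if it holds for expectations of continuous functions with values in $[0,1]$, and the latter form is preserved by weak limits. R\'enyi divergence is jointly lower semicontinuous under weak convergence on a Polish space \citep[Theorem~19]{vanerven}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a smooth $1$-periodic function $w$ with $|w|\le1/3$ and $w(y)=-y$ on $[-1/4,1/4]$. On the circle $\R/\beta\mathbb{Z}$, with records $z\in\{0,1\}$, define
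\[
\ell(x,z)=\frac12+w(x/\beta)+\frac z6\cos(2\pi x).
\]
Let $\mu$ be uniform on $[0,1]$, so that $\mu\le\beta\omega$. If $D$ contains $m$ ones, then on $[-\beta/4,\beta/4]$ its potential equals, up to a constant,
\[
U(x)=-x+a\cos(2\pi x),\qquad a=\frac{\beta m}{6n}.
\]

We first study the diffusion $X$ with potential $U$ on the whole line, for $a\in[0,1]$. The function
\[
j(x)=e^{U(x)}\int_{-\infty}^xe^{-U(y)}dy=\int_0^\infty e^{-y+a\cos(2\pi x)-a\cos(2\pi(x-y))}\,dy
\]
is $1$-periodic, is at most $e^2$, and satisfies $j'-U'j=1$. Its mean over a period is
\[
J(a)=\int_0^\infty e^{-y}\int_0^1\cosh\big(2a\sin(\pi y)\sin(2\pi x)\big)\,dx\,dy.
\]
Thus $1\le J\le e^2$, and $J'$ is bounded below by a positive constant on $[1/2,1]$.

Let $f(x)=\int_0^xj$, so that $|f(x)-J(a)x|\le e^2$. By It\^o's formula, $f(X_s)-f(X_0)-s$ is a martingale with quadratic variation at most $2e^4s$. Doob's inequality gives a constant $C_1$ such that, for $t=\beta/8$,
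\begin{equation}\label{eq:speed}
\Pr\Big[\sup_{s\le t}|X_s-s/J(a)|\le C_1\sqrt\beta\Big]\ge0.9.
\end{equation}
For large $\beta$ this event keeps $X$ inside $(-\beta/4,\beta/4)$. So \eqref{eq:speed} also holds for the diffusion on the circle.

By the lower bound on $J'$, there is a constant $C_2$ such that the intervals $t/J(a)\pm C_1\sqrt\beta$ and $t/J(a')\pm C_1\sqrt\beta$ are disjoint whenever $a,a'\in[1/2,1]$ and $a'-a\ge C_2/\sqrt\beta$. The attainable values of $a$ have spacing $\beta/(6n)\le1/\sqrt\beta$. For large $\beta$ we can therefore choose two such values with $a'-a\le(C_2+1)/\sqrt\beta$.

The corresponding outputs are at total variation distance at least $0.8$. Their datasets can be joined by a path of at most $6(C_2+1)n/\beta^{3/2}$ single-record changes. By the triangle inequality, one of these changes gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ula}]
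We work on a circle of length $2\pi N\sqrt\eta$, for an integer $N$ chosen below. With records $z\in\{0,1\}$, define
\[
\ell(x,z)=\frac12-\frac{z\eta}3\Big(\sin\frac x{\sqrt\eta}+\frac12\sin\frac{2x}{\sqrt\eta}\Big).
\]
This loss takes values in $[0,1]$, and its first two derivatives are at most $1$ in absolute value. Let $\mu$ be uniform on $[0,2\pi\sqrt\eta]$, so that $H_0=\log N$. Let $D$ contain only zeros, and let $D'$ contain a single one. Lifted to the line, $u_s=x_s/\sqrt\eta$ evolves by
\[
u_{s+1}=u_s+bf(u_s)+\sqrt2\,Z_s,\qquad f(u)=\cos u+\cos2u,
\]
with $b=0$ under $D$ and $b=\eta/(3n)$ under $D'$.

Modulo $2\pi$, the transition density of this chain is bounded below by a universal constant. The chain therefore has a unique stationary distribution and converges to it at a universal geometric rate. Let $\Ex_b$ denote the stationary expectation, and put $v=b\,\Ex_bf$. Summing the geometrically decaying correlations of $f(u_s)$ gives $\Ex(u_T-vT)^2=O(T)$ for $T\ge1$. So there is a constant $C_3$ with
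\begin{equation}\label{eq:drift}
\Pr\big[|u_T-vT|\le C_3\sqrt T\big]\ge0.95.
\end{equation}

We now show that $v\ne0$ for small $b>0$. Put $m_k=\Ex_be^{iku}$, and $c_k=1/(e^{k^2}-1)$ for $k\ne0$. Stationarity gives $m_k=e^{-k^2}\Ex_be^{ik(u+bf(u))}$. Thus, for each fixed $k\ne0$,
\begin{equation}\label{eq:fourier}
m_k=c_k\Big(ikb\,\Ex_b[e^{iku}f]-\frac{k^2b^2}2\Ex_b[e^{iku}f^2]\Big)+O(b^3).
\end{equation}
In particular $m_k=O(b)$ for $k\ne0$. We have
\begin{gather*}
\Ex_b[e^{iku}f]=\tfrac12(m_{k-2}+m_{k-1}+m_{k+1}+m_{k+2}),\\
f^2=1+\cos u+\tfrac12\cos2u+\cos3u+\tfrac12\cos4u.
\end{gather*}
One substitution into \eqref{eq:fourier} gives $m_{\pm1}=\pm ibc_1/2$, $m_2=ibc_2$ and $m_3=m_4=0$, up to errors $O(b^2)$. A second substitution gives
\[
\operatorname{Re}m_1=\frac{b^2}4c_1(c_1-2c_2-1)+O(b^3),\qquad
\operatorname{Re}m_2=-\frac{b^2}2c_2(c_1+1)+O(b^3).
\]
Both leading coefficients are negative, because $c_1=1/(e-1)<1$. Hence $v=b(\operatorname{Re}m_1+\operatorname{Re}m_2)$ satisfies $|v|=\Theta(b^3)$ once $n$ is large.

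Take the value of $v$ for $D'$, and set $T=\lceil(3C_3/v)^2\rceil=O((n/\eta)^6)$ and $N=\lceil|v|T\rceil=O((n/\eta)^3)$. By \eqref{eq:drift}, with probability at least $0.95$ the value $u_T$ lies within $|v|T/3$ of $0$ under $D$, and within $|v|T/3$ of $vT$ under $D'$. These two intervals are disjoint modulo $2\pi N$, so the total variation distance is at least $0.9$.
\end{proof}

\end{document}
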